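# Ancillary Information and the Inadmissibility of the Likelihood Ratio Test and of Fisher's Conditional Test

Claude

*Autonomous unpublished manuscript*

**Abstract.** A test statistic that is independent of a full set of ancillary statistics can be most powerful. We study what happens in models that have no such statistic, and show that the standard tests then generally fail even to be admissible. Consider a simple null hypothesis in a real-analytic model with a compact $d$-dimensional parameter space, under the usual moment conditions. Unless the model lies in an exponential family of dimension $d+1$, the likelihood ratio test of any fixed size is inadmissible for all large $n$: another test of the same size has strictly greater power at every alternative. For location families with regular tails, such as the logistic and the Cauchy, this holds on the whole line, for every positive critical value and every $n\ge 8$. The dimension bound is sharp for $d=1$, since the one-sided likelihood ratio test in Fisher's Nile model is admissible. Fisher's conditional test is inadmissible for large $n$ in every such location family that lies in no finite-dimensional exponential family. Finally, admissibility of a single test based on the sample mean characterizes the normal law up to a periodic factor.

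## 1 Introduction

A minimal demand on a statistical test is that no other test of the same size be more powerful against every alternative. This paper asks whether the tests in general use meet that demand.

Consider a simple example. We observe $X_1,\dots,X_n$ from a density $f(x-\theta)$ and test $H_0:\theta=0$ against $H_1:\theta>0$. If $f$ is normal, the sample mean is independent of the ancillary vector of residuals. The test based on the mean, the likelihood ratio (LR) test and Fisher's conditional test then coincide, and they are uniformly most powerful. If $f$ is logistic, the three tests differ. One might expect that each trades power at some alternatives for power at others. We show that each of them can be improved at all alternatives at once.

Vexler and Landsittel [19] proved that a statistic with monotone likelihood ratio is most powerful if it is independent of ancillary statistics which, together with it, determine the data. They also showed that the form of a most powerful statistic can characterize the underlying distribution. Their work suggests two converse questions. If ancillary information cannot be separated from a standard test statistic, can the test always be improved? Does admissibility alone restrict the distribution of the data?

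We answer these questions in terms of the *order* $q$ of the model, the dimension of the smallest exponential family that contains it. With $d$ parameters, $q-d$ counts the coordinates of the sufficient statistic beyond those of the maximum likelihood estimator. Theorems 4 and 5 show that the LR test is inadmissible once $q-d\ge2$. Example 1 shows that it can be admissible when $q-d=1$. Theorem 6 treats the conditional test.

The proofs start from an elementary identity. Split a sample into blocks $u,v,w$, with $u$ and $v$ of equal length, and let $r$ be the likelihood ratio of any i.i.d. alternative. Then
$$r(u,u,w)+r(v,v,w)-2r(u,v,w)=r(w)\{r(u)-r(v)\}^2\ge0. \tag{1}$$
The boundary of the LR test contains many such triples. The boundary of a Bayes test, or of a limit of Bayes tests, can contain them only if (1) vanishes on the support of the prior. We show that this forces $q\le d+1$.

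**Remark 1 (Relation to earlier work).** Birnbaum [4] proved, under certain assumptions, that LR tests in exponential families are admissible. He also showed that tests with convex acceptance regions form a complete class there; see also [13]. Brown and Marden [5] described the limits of Bayes tests of a simple null hypothesis in general models. Proposition 1 below is a local version of their representation, and Proposition 2 is an analogue of Birnbaum's convexity theorem.

Particular inadmissible LR tests are known, mainly for composite or order-restricted hypotheses; see [14]. The general theory for regular models has pointed the other way. The LR test has optimal exact slope [1], and in one-parameter curved exponential families its power cannot be uniformly improved at order $1/n$ [11]. Welch [20] and Cox [6] gave examples in which conditioning on an ancillary statistic loses power. Characterizations through uniformly most powerful tests are given in [9, 15], and through admissibility of the mean as an estimator in [8]. We know of no earlier general inadmissibility theorem for the LR test in regular models, or for the conditional test in location families.

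Section 2 introduces notation and two necessary conditions for admissibility. Section 3 states the main results, Section 4 applies them to standard distributions, and Section 5 concludes. All proofs are in the Appendix.

## 2 Notation and preliminaries

Let $X_1,\dots,X_n$ be i.i.d. with a positive Lebesgue density $f_\theta$ on a connected open set $\mathbb X\subset\mathbb R^p$. The parameter set $\Theta\subset\mathbb R^d$ is closed, contains $0$, and has nonempty interior. We test $H_0:\theta=0$ against $H_1:\theta\in\Theta\setminus\{0\}$.

Write $\ell_\theta=\log(f_\theta/f_0)$. Dots denote derivatives in $\theta$, the symbol $\nabla$ denotes derivatives in the observations, and $s=\dot\ell_0$ is the score. For a function $g$ on $\mathbb X$ and a sample $y$ of any length, put
$$g[y]=\sum_i g(y_i).$$

If $\Theta$ is unbounded, its *ends* are the point at infinity or, when $d=1$, those of the points $\pm\infty$ that it approaches. We assume the following throughout.

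**(A1)** The function $\ell_\theta(x)$ is real-analytic on $O\times\mathbb X$, where $O\supset\Theta$ is open and connected. For $\theta\in\Theta\setminus\{0\}$ we have $f_\theta\neq f_0$. For each $\theta\in O$, the components of $\dot\ell_\theta$ are linearly independent modulo constants.

**(A2)** Fix $x_0\in\mathbb X$. At each end, $\{\ell_\theta-\ell_\theta(x_0)\}/A_\theta$ converges locally uniformly to a nonconstant analytic *end function*. Here either $A_\theta\equiv1$ (a *flat* end) or $A_\theta\to\infty$ (a *steep* end).

Condition (A2) is vacuous for compact $\Theta$. The order of the model is
$$q=\dim\operatorname{span}\{1,\ \ell_\theta:\theta\in\Theta\}-1\le\infty .$$

A test $\varphi$ is *improvable* if some test $\varphi'$ satisfies
$$\mathrm E_0\varphi'=\mathrm E_0\varphi,\qquad \mathrm E_\theta\varphi'>\mathrm E_\theta\varphi\quad\text{for all }\theta\in\Theta\setminus\{0\}.$$
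An improvable test is inadmissible. In all our results, $\varphi'$ can be taken nonrandomized if $\varphi$ is.

Compactify $\Theta\setminus\{0\}$ by adding the ends and the directions $e=\lim\theta/|\theta|$ along which $\theta$ can tend to $0$. Call the resulting space $\bar\Theta$, and let $\Theta^*$ be $\bar\Theta$ without the steep ends. To each $\omega\in\Theta^*$ attach a nonconstant function $g_\omega$. It is $\ell_\theta$ if $\omega=\theta$, it is $e^\top s$ if $\omega=e$, and it is the end function if $\omega$ is a flat end.

A compact set $K\subset\mathbb X^n$ is *shielded* for $\varphi$ if, for every steep end with function $g$, there is a closed ball $B_g\subset\mathbb X^n$ on which $\varphi=0$ and
$$\min_{B_g}g[\cdot]>\max_K g[\cdot].$$
A *triple* consists of three samples $(u,u,w)$, $(v,v,w)$, $(u,v,w)$ of size $n$.

**Proposition 1.** *Suppose that $\varphi$ is not improvable and $K$ is shielded. Then there is a continuous function on $K$ of the form*
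$$U(x)=\int_{\Theta^*}\Phi_\omega(g_\omega[x])\,\pi(d\omega)+k[x]+a \tag{2}$$
*such that $U\ge0$ a.e. on $K\cap\{\varphi>0\}$ and $U\le0$ a.e. on $K\cap\{\varphi<1\}$. Here $\pi$ is a finite measure, each $\Phi_\omega$ is strictly convex, and $k$ is analytic. If $\pi=0$, then $k=b^\top s$ with $(a,b)\ne0$. Put $\mathcal G=\{g_\omega:\omega\in\operatorname{supp}\pi\}$.*

*(i) If $x,x',x^\circ\in K$ satisfy $g[x]+g[x']=2g[x^\circ]$ for all $g\in\mathcal G\cup\{k\}$, then $U(x)+U(x')\ge2U(x^\circ)$. Equality implies $g[x]=g[x']$ for all $g\in\mathcal G$. This applies to every triple in $K$.*

*(ii) $U$ cannot vanish on the whole triple for all $(u,v,w)$ in a nonempty open set.*

**Proposition 2.** *If $\varphi=0$ near $(u,u,w)$ and near $(v,v,w)$, and $\varphi=1$ near $(u,v,w)$, then $\varphi$ is improvable.*

Thus the acceptance region of an admissible test must be midpoint convex in the empirical distribution, whether or not the model is an exponential family.

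## 3 Converse results on test optimality: examples and characterizations

Let $\Lambda(x)=\sup_{\theta\in\Theta}\ell_\theta[x]$. An LR test with critical value $c$ rejects when $\Lambda>c$ and accepts when $\Lambda<c$. Since $\Lambda$ is convex in the empirical distribution, Proposition 2 does not apply to it. We use instead the flat parts of its boundary.

A sample is *regular* if, throughout a neighbourhood of it, the likelihood has a unique maximizer $\hat\theta(x)$ that is interior to $\Theta$, is continuous in $x$, and has a nonsingular Hessian. Near such a sample $\hat\theta$ and $\Lambda$ are analytic, and $\nabla\Lambda(x)=\nabla\ell_t[x]$ with $t=\hat\theta(x)$.

A sample is *paired* if it has the form $(u,u,w)$ with $u\in\mathbb X^{d+2}$. A parameter value $t$ is *radial* if $\ell_t=\gamma(t)+\beta(t)^\top\dot\ell_t$ for some constants $\gamma(t)$ and $\beta(t)$.

**Proposition 3.** *Let $q\ge d+2$ and $n\ge3d+5$. Let $\mathcal U$ be a connected, relatively open set of regular paired samples on which $\Lambda-c$ takes both signs. Then the LR test with critical value $c$ is improvable, unless $\hat\theta(\mathcal U)$ contains a $(d-1)$-dimensional submanifold of nonzero radial points on which $\gamma=c/n$.*

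The next two theorems remove the auxiliary hypotheses. For a function $h$ of $\theta$, write $\|h\|=\sup_\Theta(|h|+|\dot h|+|\ddot h|)$.

**Theorem 4.** *Let $\Theta$ be compact with $0$ in its interior. Assume that $\mathrm E_0\|\ell(X_1)\|<\infty$ and $\mathrm E_0ss^\top=-\mathrm E_0\ddot\ell_0$. If $q\ge d+2$, then for every $\alpha\in(0,1)$ the LR test of size $\alpha$ is improvable for all sufficiently large $n$.*

Now consider a location model $f_\theta(x)=f(x-\theta)$ on $\mathbb R$, where $f=e^{-\rho}$, the function $\rho$ is analytic, and $\psi=\rho'$. We use a mild tail condition.

**(T)** At each of $\pm\infty$, the function $\psi$ has a limit in $[-\infty,\infty]$. Where this limit is infinite, $\psi'/\psi$ has a finite limit.

Conditions (A1) and (A2) then hold, and $q$ is the dimension of the span of the translates of $\psi'$. So $q\le2$ exactly when $\psi'$ solves a second-order homogeneous linear differential equation with constant coefficients. The case $q=1$ consists of the normal and log-gamma laws.

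**Theorem 5.** *Assume (T) and $q\ge3$, and let $\Theta=\mathbb R$ or $\Theta=[0,\infty)$. For every $n\ge8$ and every $c>0$, the LR test with critical value $c$ is improvable.*

**Example 1 (Fisher's Nile model).** Let $f(x)\propto\exp(-2\cosh x)$ and $\Theta=[0,\infty)$. With $Y_\pm=\sum_i e^{\pm X_i}$, the log-likelihood ratio is
$$Y_+(1-e^{-\theta})+Y_-(1-e^{\theta}).$$
This is the likelihood of Fisher's Nile problem [10]. The order is $2$, and the single ancillary statistic $Y_+Y_-$ completes the maximum likelihood estimator to a sufficient statistic. The LR test rejects when $\sqrt{Y_+}-\sqrt{Y_-}>\sqrt c$.

We show in the Appendix that *this test is admissible for every $n$ and every $c>0$*. Hence $q\ge3$ cannot be weakened to $q\ge2$ in Theorem 5.

Fisher's test [7] conditions on the ancillary vector $(X_i-\bar X_n)_{i\le n}$. For $\Theta=[0,\infty)$ it rejects when $Q<\alpha$, where
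$$Q(x)=\int_{-\infty}^0\prod_i f(x_i-\theta)\,d\theta\Big/\int_{-\infty}^{\infty}\prod_i f(x_i-\theta)\,d\theta$$
is the conditional $p$-value.

**Theorem 6.** *Assume (T) and $q=\infty$. For every $\alpha\in(0,1)$, Fisher's conditional test of size $\alpha$ is improvable for all sufficiently large $n$.*

For tests based on a sum, four observations suffice.

**Proposition 7.** *Assume that there are no steep ends and that $n\ge4$. Let $h$ be analytic, and suppose that $h=c/n$ at some point where $\nabla h\ne0$. If the test that rejects for $h[x]>c$ is not improvable, then $h$ is an affine function of some $\ell_\theta$, of some $b^\top s$, or of an end function.*

*In particular, in a location model with analytic $\rho$ and $\Theta=[0,M]$, a test that rejects for $\bar X_n>C$ is admissible if and only if $f$ is a normal density multiplied by a function with a period in $(0,M]$. It is admissible for every $M>0$ if and only if $f$ is normal.*

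For analytic densities, this replaces the assumption in [19, Proposition 4] that the mean is most powerful by admissibility at one level. No symmetry, unimodality or completeness is needed.

## 4 Applications

### 4.1 Location tests

For the logistic law and for every Student law, including the Cauchy, $\psi$ has finite limits at $\pm\infty$ and has complex poles. Thus (T) holds, the ends are flat, and $q=\infty$. The one-sided and two-sided LR tests are improvable for $n\ge8$, and the conditional test is improvable for large $n$.

In these models $\ell_\theta$ and $s$ are bounded, and the end functions are not affine. By Proposition 7, the one-sided test based on $\bar X_n$ is improvable for $n\ge4$.

Light tails are also covered. For $f\propto e^{-x^4}$ the ends are steep and $q=3$, so Theorem 5 applies.

### 4.2 A multivariate example

Let $f_\theta(x)\propto(\nu+|x-\theta|^2)^{-(\nu+d)/2}$ on $\mathbb R^d$, with $\nu$ known and $\Theta=\mathbb R^d$. The single end is flat. The samples $(y,\dots,y)$ are regular and paired, and on them $\Lambda$ takes all nonnegative values.

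On the line through $0$ and $t\neq0$, the function $\ell_t$ has logarithmic branch points that depend on $t$, whereas $\dot\ell_t$ is rational. Hence $q=\infty$ and no $t\neq0$ is radial. By Proposition 3, the LR test for the centre of a multivariate $t$ distribution is improvable for every $c>0$ and every $n\ge3d+5$.

## 5 Conclusion

Independence from ancillary statistics can make a test most powerful. Conversely, under the conditions above, the LR test can be admissible only when the sufficient statistic has at most one coordinate beyond the maximum likelihood estimator. Conditioning on the ancillary statistics does not restore admissibility in location families of infinite order.

The improving tests are obtained by a separation argument, and we have not estimated their gain in power. In view of [11], it should be expected to be small. We have not classified the borderline models with $q=d+1$. Null hypotheses with nuisance parameters, and the conditional test in small samples, are also not covered.

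## Appendix

### Two facts about analytic functions

The first fact is the dimension count used by Sontag [17].

**Lemma A.** *Let $F_z(x)$ be analytic in $(z,x)$, where $z$ ranges over an $m$-dimensional manifold and $x\in\mathbb X$. The set of $y\in\mathbb X^N$ such that $F_z(y_1)=\dots=F_z(y_N)=0$ for some $z$ with $F_z\not\equiv0$ has Hausdorff dimension at most $Np-N+m$.*

*Proof.* At each $y_i$, some derivative $\partial^{\alpha_i}F_z$ in $x$ vanishes and has nonzero gradient. For fixed multi-indices $\alpha_1,\dots,\alpha_N$, these conditions define a manifold of codimension $N$ in the space of $(z,y)$. Project to $y$ and take the countable union over the multi-indices. ∎

**Lemma B.** *If $h_1,\dots,h_m$ are analytic and linearly independent modulo constants, then for $N\ge m$ the map $y\mapsto(h_j[y])_{j\le m}$ is a submersion on a dense open subset of $\mathbb X^N$.*

*Proof.* If the rank at a given sample is less than $m$, some nonconstant combination of the $h_j$ has zero gradient at all its points. Adding a point where this gradient is nonzero raises the rank. So rank $m$ is attained somewhere in $\mathbb X^m$, and analyticity gives the claim. ∎

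### Proof of Proposition 1

Let $r_\theta(x)=\exp\ell_\theta[x]$. Let $B$ be the union of the balls $B_g$; it is disjoint from $K$. Choose a continuous, compactly supported function $\chi$ on $\Theta$ that equals $1$ near $0$. Choose a continuous $N_\theta>0$ on $\Theta\setminus\{0\}$ that equals $|\theta|^2$ near $0$, equals $r_\theta(x_0,\dots,x_0)$ near flat ends, and equals $\Pr_\theta(B)$ near steep ends. Put
$$G_\theta(x)=\frac{r_\theta(x)-\chi(\theta)\{1+\theta^\top s[x]\}}{N_\theta}.$$

Uniformly on $K\cup B$, this function tends to $\frac12\{(e^\top s[x])^2+e^\top\ddot\ell_0[x]e\}$ as $\theta\to0$ in direction $e$, and to $\exp g[x]$ at a flat end with function $g$. At a steep end, shielding gives $\max_Kr_\theta/\min_{B_g}r_\theta\to0$. Hence $G_\theta\to0$ uniformly on $K$ there, while $\mathrm E_0(1_BG_\theta)=1$. We denote the limits by $G_\omega$.

Let $\mathcal D$ be the convex set of functions $\delta=\delta_0+\sigma1_B$, where $\delta_0$ vanishes off $K$, $0\le\varphi+\delta_0\le1$, and $0\le\sigma\le1$. The functions $F_\delta(\theta)=\mathrm E_0(\delta G_\theta)$ extend continuously to $\bar\Theta$ and are uniformly bounded. Put
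$$z_\delta=(\mathrm E_0\delta,\ \mathrm E_0\delta s[X])\in\mathbb R^{d+1}.$$
If $z_\delta=0$, then $\mathrm E_\theta\delta=N_\theta F_\delta(\theta)$. Since $\varphi$ is not improvable, no $\delta\in\mathcal D$ has both $z_\delta=0$ and $F_\delta>0$ on $\bar\Theta$.

It follows that there are a finite measure $\bar\pi\ge0$ on $\bar\Theta$ and a vector $(a,b)$, not both zero, such that
$$\int F_\delta\,d\bar\pi+(a,b)^\top z_\delta\le0\qquad\text{for all }\delta\in\mathcal D. \tag{3}$$
Indeed, if $0$ is not interior to $\{z_\delta:\delta\in\mathcal D\}$, take $\bar\pi=0$ and a supporting hyperplane. Otherwise the convex set
$$\{(F,z_\delta):\delta\in\mathcal D,\ F<F_\delta\}\subset C(\bar\Theta)\times\mathbb R^{d+1}$$
has nonempty interior and misses the origin. The Hahn–Banach and Riesz theorems then give (3), and $\bar\pi\ge0$ because $F$ can be decreased freely.

Let $\pi$ be the restriction of $\bar\pi$ to $\Theta^*$, and set $U=\int G_\omega\,d\pi+a+b^\top s[\cdot]$ on $K$. With $\sigma=0$, inequality (3) reads $\mathrm E_0(\delta_0U)\le0$, which gives the stated signs. If $\pi=0$ and $(a,b)=0$, then $\delta=1_B$ in (3) gives $\bar\pi=0$, a contradiction.

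To obtain (2), write $G_\omega(x)=\Phi_\omega(g_\omega[x])+\kappa_\omega[x]$, where
$$\Phi_\theta(z)=\frac{e^z-\chi(\theta)(1+z)}{N_\theta},\qquad \kappa_\theta=\frac{\chi(\theta)(\ell_\theta-\theta^\top s)}{N_\theta}.$$
For a direction $e$, take $\Phi_e(z)=z^2/2$ and $\kappa_e=e^\top\ddot\ell_0e/2$. For a flat end, take $\Phi(z)=e^z$ and $\kappa=0$. Near any point of $\mathbb X$, the functions $\kappa_\omega$ have uniformly bounded holomorphic extensions to a common complex neighbourhood. Thus $k=b^\top s+\int\kappa_\omega\,d\pi$ is analytic.

In (i), the second difference of the integrand in (2) is nonnegative on $\operatorname{supp}\pi$ and continuous in $\omega$. If its integral is zero, it vanishes on $\operatorname{supp}\pi$, and strict convexity gives $g[x]=g[x']$.

If (ii) failed, then (i) would give $g[u]=g[v]$ on an open set of pairs $(u,v)$ for each $g\in\mathcal G$. No $g_\omega$ is constant, so $\pi=0$. Then $a+b^\top s[x]$ vanishes on an open set, so $(a,b)=0$, a contradiction. ∎

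*Nonrandomized improvements.* Suppose that $\varphi$ is nonrandomized and that $\delta\in\mathcal D$ has $z_\delta=0$ and $F_\delta>0$. If there is a steep end, then $\sigma>0$, and in a neighbourhood of that end $\Pr_\theta(K)<\sigma\Pr_0(B_g)\min_{B_g}r_\theta$. So any modification within $K\cup B$ that rejects on a subset of $B_g$ of null probability $\sigma\Pr_0(B_g)$ gains power there. The remaining $G_\omega$ form a compact subset of $C(K\cup B)$. By Lyapunov's convexity theorem [12], we can replace $\varphi+\delta$ on $K\cup B$ by an indicator with the same null integrals against $1$, $s[\cdot]$, each $1_{B_g}$, and a fine finite net of these $G_\omega$. This is a nonrandomized improvement.

### Proof of Proposition 2

After a small perturbation, we may assume that every steep end function $g$ has nonzero gradient at $u_1$ and at $v_1$. Then $g[\cdot]$ can be increased from $(u,u,w)$ and from $(v,v,w)$ without leaving the interior of the acceptance region. Its value at $(u,v,w)$ is the average of its values at those two samples. Hence a union $K$ of small closed balls around the three samples is shielded.

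Suppose that $\varphi$ is not improvable. For all nearby triples, Proposition 1 gives $U\le0$ at the first two samples and $U\ge0$ at the third. By (i), all three values are zero. This contradicts (ii). ∎

### Proof of Proposition 3

Assume that the test is not improvable and that the exceptional case does not occur. We show that $q\le d+1$. Note that $c>0$, so $\hat\theta\neq0$ at regular samples with $\Lambda=c$.

Put $H_t=(\ell_t,\dot\ell_t)$, and let $E_t$ be the span of $1$ and the components of $H_t$. Say that a set of points *resolves* $t$ if no nonconstant member of $E_t$ has zero gradient at all of them. A paired sample has $N=n-d-2\ge2d+3$ free coordinates in $\mathbb X$.

**Step 1: a nondegenerate boundary point.** Apply Lemma A to the first partial derivatives in $x$ of $\lambda^\top H_t$, with $|\lambda|=1$ and $m=2d$. The paired samples that fail to resolve some $t$ form a set of dimension at most $Np-3$.

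On the other hand, $\mathcal U\cap\{\Lambda=c\}$ has dimension at least $Np-1$. Indeed, some ball in $\mathcal U$ contains points of both signs of $\Lambda-c$, and all parallel segments joining small neighbourhoods of two such points meet $\{\Lambda=c\}$. So some $x\in\mathcal U$ with $\Lambda(x)=c$ resolves every $t$.

Near $x$, the set $\mathcal U\cap\{\Lambda=c\}$ is a smooth hypersurface of $\mathcal U$. Also $\hat\theta$ is a submersion on $\mathcal U$ there, because $\dot\ell_t[\cdot]$ has rank $d$. The image of the hypersurface under $\hat\theta$ therefore contains a $(d-1)$-dimensional submanifold. At a radial value $t=\hat\theta$ we have $c=\Lambda=n\gamma(t)$. Since the exceptional case is excluded, $\hat\theta$ is nonradial somewhere on the hypersurface.

The radial points form a closed set, and samples that resolve every $t$ are dense in the hypersurface. So we may assume that $t_*=\hat\theta(x)$ is nonradial. Then $H_{t_*}[\cdot]$ has rank $d+1$ at $x$.

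Choose a ball $\mathcal T_0$ around $t_*$ and a neighbourhood $\mathcal V\subset\mathbb X^n$ of $x$ with the following property. Every sample in $\mathcal V$ is regular, has $\hat\theta\in\mathcal T_0$, and has a strictly concave log-likelihood on $\mathcal T_0$. For $y\in\mathcal V$ and $t\in\mathcal T_0$ we then have
$$\hat\theta(y)=t\ \text{ and }\ \Lambda(y)=c\quad\Longleftrightarrow\quad H_t[y]=(c,0). \tag{4}$$

**Step 2: letting $u$ and $t$ vary freely.** Let $\mathcal F$ be the set of paired samples in $\mathcal V$ with $H_{t_*}[\cdot]=(c,0)$. Call a set of $d+1$ of the $N$ coordinates *good* if it resolves $t_*$ at some point of $\mathcal F$. By Step 1, a good set exists.

If $J$ is good, the implicit function theorem lets the other coordinates range over an open set without leaving $\mathcal F$. By Lemma B, every $(d+1)$-set disjoint from $J$ is then good. Because $N\ge2d+3$, two $(d+1)$-sets that differ in one element are both disjoint from some third one. It follows that every $(d+1)$-set is good.

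The block $w$ has at least $d+1$ coordinates, so it resolves $t_*$ at some point of $\mathcal F$. By the implicit function theorem and (4), there are open sets $V\subset\mathbb X^{d+2}$ and $\mathcal T\subset\mathcal T_0$, and an analytic map $w(u,t)$ on $V\times\mathcal T$, such that
$$x(u,t)=(u,u,w(u,t))\in\mathcal V,\qquad \hat\theta(x(u,t))=t,\qquad\Lambda(x(u,t))=c,$$
and $w(u,t)$ resolves $t$.

**Step 3: shielding.** Let $g$ be a steep end function. The relation $\ell_t\in\operatorname{span}\{1,g\}$ cannot hold on an open set of $t$, since analyticity would then give $q=1$. By Lemma B, the gradients $\nabla g[u]$ and $\nabla\ell_t[u]$ are linearly independent for $(u,t)$ in a dense open subset of $V\times\mathcal T$. Choose a point at which this holds for every steep end.

At the corresponding sample $x(u,t)$, each map $(g[\cdot],\Lambda)$ is a submersion. So there are nearby samples with $\Lambda<c$ and a larger value of $g[\cdot]$. A sufficiently small closed ball $K\subset\mathcal V$ around $x(u,t)$ is therefore shielded.

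Take $U$, $\mathcal G$ and $k$ from Proposition 1. Shrink $V$ and $\mathcal T$ so that every triple with $u,v\in V$, $t\in\mathcal T$ and $w=w(u,t)$ lies in the interior of $K$. At interior points of $K$ where $\Lambda=c$ and $\nabla\Lambda\ne0$, the sign conditions and continuity give $U=0$.

**Step 4: the support of the prior.** Fix $t\in\mathcal T$. Let $u,v\in V$ satisfy $H_t[u]=H_t[v]$, and put $w=w(u,t)$. All three samples of the triple have $H_t[\cdot]=(c,0)$, so they have $\Lambda=c$ by (4). They have $\nabla\Lambda\ne0$ because $w$ resolves $t$. Hence $U$ vanishes on the triple.

Proposition 1(i) gives $g[u]=g[v]$ for all $g\in\mathcal G$. Formula (2) then gives $k[u]=k[v]$ as well.

Thus, for each $g\in\mathcal G\cup\{k\}$, the sum $g[\cdot]$ is a function of $H_t[\cdot]$ on $V$. If $g\notin E_t$, Lemma B would make $(H_t[\cdot],g[\cdot])$ a submersion somewhere in $V\subset\mathbb X^{d+2}$, which is impossible. Therefore
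$$W:=\operatorname{span}(\mathcal G\cup\{1,k\})\subset E_t\qquad\text{for every }t\in\mathcal T .$$
In particular, $\dim W\le d+2$.

**Step 5: the model lies in $W$.** Let $\tau$ be a vector of functions forming a basis of $W$ modulo constants. By (2), $U$ is a function of $\tau[\cdot]$.

Suppose that $\ell_t\notin W$ for some $t\in\mathcal T$. The components of $\tau$ and the function $\ell_t$ belong to $E_t$, and $x(u,t)$ resolves $t$. So $(\tau[\cdot],\Lambda)$ is a submersion at $x(u,t)$. Every sample near $x(u,t)$ then has the same value of $\tau[\cdot]$ as some nearby sample with $\Lambda=c$. Hence $U=0$ in a neighbourhood of the paired sample $x(u,t)$. This contradicts Proposition 1(ii).

So $\ell_t\in W$ for all $t\in\mathcal T$. Every finite linear combination of point evaluations that annihilates $W$ annihilates $\ell_t$ on $\mathcal T$, and hence on $O$ by analyticity. Thus $\ell_\theta\in W$ for all $\theta$, and $q\le d+1$. ∎

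### Proof of Theorem 4

**Radial points near $0$.** Choose $d+1$ points of $\mathbb X$ at which the vectors $(1,s)$ are linearly independent. Solving $\ell_t=\gamma(t)+\beta(t)^\top\dot\ell_t$ at these points defines analytic functions $\gamma$ and $\beta$ near $t=0$, with $\beta(t)=t+O(|t|^2)$.

Suppose that this equation held on all of $\mathbb X$ for all small $t$. Let $A$ be a finite linear combination of point evaluations that annihilates $1$ and $s$. Then $F(t)=A\ell_t$ satisfies $F=\beta^\top\dot F$ and $F=O(|t|^2)$. Its lowest nonzero homogeneous Taylor term $F_m$ would have degree $m\ge2$ and satisfy $F_m=mF_m$. So $F\equiv0$ for every such $A$, which gives $q=d$, contrary to assumption.

Consequently, in a small closed ball $T\subset\operatorname{int}\Theta$ around $0$, the radial points lie in the zero set of a nonzero analytic function. That zero set is a finite union of connected analytic manifolds of dimension at most $d-1$ [3]. On each of dimension $d-1$, either $\gamma$ is constant or its level sets have measure zero. So the exceptional case of Proposition 3 can occur inside $T$ for only finitely many values of $c/n$.

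By Wilks's theorem [18, Chapter 16], the critical values $c_n$ converge to some $c_\infty\in(0,\infty)$. Thus $c_n/n$ is positive and tends to $0$, and it eventually avoids those finitely many values.

**A path across the boundary.** The function $m(\theta)=\mathrm E_0\ell_\theta$ has a unique maximum at $0$, and its Hessian there is negative definite. So there is $\eta>0$ such that every sample with $\|n^{-1}\ell[x]-m\|<\eta$ is regular and has $\hat\theta\in T$. Let $\mathcal O_n$ be the relatively open set of paired samples with this property.

Choose a closed ball $D\subset\mathbb X$ so small that
$$2\Pr\nolimits_0(X_1\in D)\,\sup_{x\in D}\|\ell(x)\|<\eta/2.$$
Choose $y\in D$ with $s(y)\neq\mathrm E_0\{s(X_1)\mid X_1\in D\}$.

Draw $n-d-2$ observations from $f_0$ and repeat the first $d+2$ of them. Then move all observations that lie in $D$ linearly to $y$. This gives a path of paired samples. By the uniform law of large numbers, the whole path lies in $\mathcal O_n$ with probability tending to one.

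At the end of the path, $n^{-1}\ell[x]$ converges to a function that vanishes at $0$ and has nonzero gradient there. So $\Lambda\to\infty$ in probability at the end. At the start, $2\Lambda$ converges in law to $\chi^2_d$, since a fixed number of repetitions is negligible. So $\Lambda<c_\infty/2$ at the start with probability bounded away from zero.

For large $n$, some component of $\mathcal O_n$ therefore contains both signs of $\Lambda-c_n$. Proposition 3 applies to this component. ∎

### Proof of Theorem 5

**Consequences of (T).** Integrability of $f$ and (T) imply that $\rho\to\infty$ at $\pm\infty$ and that $\psi$ is not periodic. Thus (A1) holds. For (A2), note that
$$\ell_\theta(x)-\ell_\theta(0)=\rho(x)-\rho(0)-\int_0^x\psi(y-\theta)\,dy .$$
A finite limit of $\psi$ gives a flat end. An infinite limit gives a steep end with $A_\theta=|\psi(-\theta)|$, because $\psi(y-\theta)/\psi(-\theta)\to e^{\lambda y}$, where $\lambda=\lim\psi'/\psi$.

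Put $\bar\rho=1+\rho-\min\rho$. In an unbounded tail of $\psi$, integrate the inequality $|\psi'|\le C|\psi|$. This gives, in all cases,
$$|\psi|\le C\bar\rho,\qquad \bar\rho(x+y)\le e^{C|y|}\bar\rho(x). \tag{5}$$

Finally, $\ell_\theta'(x)=\int_0^\theta\psi'(x-t)\,dt$. This identifies $q$ with the dimension of the span of the translates of $\psi'$.

**Regular paired samples exist.** Let $y\in\mathbb R^N$, with $N=n-3\ge5$, be the free coordinates of a paired sample, and let $m_i\in\{1,2\}$ be their multiplicities. The minimizers of $\sum m_i\rho(y_i-\theta)$ over $\theta\in\mathbb R$ are locally bounded in $y$. So the minimum is locally Lipschitz in $y$, and hence differentiable almost everywhere.

At a point of differentiability, two minimizers $t\ne t'$ satisfy $\psi(y_i-t)=\psi(y_i-t')$ for all $i$. By Lemma A with $m=2$, this happens only on a null set.

The set $\mathcal C=\{z:\sum m_i\psi(z_i)=0\}$ is a smooth hypersurface apart from countably many points. On its smooth part, the map $(z,t)\mapsto z+t\mathbf 1$ is critical exactly when $\sum m_i\psi'(z_i)=0$. By Sard's theorem, for almost every $y$ the minimizer is also nondegenerate.

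Fix such a sample. Its translates with $\hat\theta>0$ form a connected set of regular paired samples, for either choice of $\Theta$. On this set $\Lambda$ takes every positive value. By Proposition 3, it remains to exclude radial points.

**No $t\ne0$ is radial.** Suppose otherwise. Then
$$\psi(y+t)-\psi(y)=\beta\psi'(y)\qquad(y\in\mathbb R),$$
and $\beta\ne0$ because $\psi$ is not periodic. Put $\Delta(z)=e^{tz}-1-\beta z$.

We first show that $\psi$ is an exponential polynomial, a standard fact for such equations [2]. By (5), $\psi$ and $\psi'$ grow at most exponentially. Choose $A$ larger than their growth rate, with no zeros of $\Delta$ on the lines $\operatorname{Re}z=\pm A$. The strip between these lines contains finitely many zeros. Let $P$ be a polynomial with exactly those zeros and multiplicities.

The function $P(z)e^{\varepsilon z^2}/\Delta(z)$ is holomorphic and rapidly decreasing on the closed strip. So it is the two-sided Laplace transform of a smooth kernel $\kappa$ with $\kappa,\kappa'=O(e^{-A|y|})$. Convolving the equation with $\kappa$ gives $P(d/dy)(\phi_\varepsilon*\psi)=0$, where $\phi_\varepsilon$ is the centred normal density with variance $2\varepsilon$. Let $\varepsilon\to0$. Then $P(d/dy)\psi=0$, so $\psi$ is an exponential polynomial whose exponents are zeros of $\Delta$.

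On the real line, $\Delta$ is strictly convex and $\Delta(0)=0$. It has at most two real zeros, counted with multiplicity, and it is nonpositive between them. A nonreal zero $z$ with real part $a$ satisfies
$$e^{ta}=|1+\beta z|>1+\beta a,$$
that is, $\Delta(a)>0$. So $a$ lies strictly to the right, or strictly to the left, of all the real zeros.

If $\psi$ had a nonreal exponent, its dominant exponents on that side would all be nonreal, and $\psi$ would oscillate unboundedly at $+\infty$ or $-\infty$. This contradicts (T). Hence $\psi$ is affine or has the form $c_0+c_1e^{\lambda y}$. Then $q=1$, a contradiction. ∎

### Proof related to Example 1

Put $\xi=\sqrt{Y_+}+\sqrt{Y_-}$, $\eta=\sqrt{Y_+}-\sqrt{Y_-}$ and $z=\tanh(\theta/2)$. The likelihood ratio $r_\theta$ satisfies
$$M:=(1-z^2)^{-1/2}r_\theta=(1-z^2)^{-1/2}\exp\left\{\frac{2z\xi\eta-z^2(\xi^2+\eta^2)}{1-z^2}\right\}.$$
This is Mehler's kernel [16], and it satisfies $zM_z=\eta M_\eta-\frac12M_{\eta\eta}$. For $0<\nu<1$ and $\eta<\xi$, define
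$$U(\xi,\eta)=\int_0^1\frac{M-1}{z^{1+\nu}}\,dz-\frac1\nu,\qquad F(\eta)=\int_0^\infty\frac{e^{2\eta y-y^2}-1}{y^{1+\nu}}\,dy .$$
Since $M\to0$ as $z\to1$, integration by parts shows that $U(\xi,\cdot)$ solves Hermite's equation $\eta h'-\frac12h''=\nu h$. The same computation applies to $F$.

As $\eta\to-\infty$, both functions tend to $-\infty$ by Fatou's lemma, and both are $O(\eta^2)$. The Wronskian of two independent solutions is a nonzero multiple of $e^{\eta^2}$. So, up to a factor, only one solution has polynomial growth at $-\infty$. Hence $U(\xi,\eta)=C(\xi)F(\eta)$ with $C(\xi)>0$.

The function $F$ is strictly increasing. The value $F(\sqrt c)$ is continuous in $\nu$, tends to $-\infty$ as $\nu\downarrow0$, and tends to $+\infty$ as $\nu\uparrow1$. Choose $\nu$ with $F(\sqrt c)=0$. Then $U$ has the sign of $\eta-\sqrt c$.

Let $\varphi$ be the LR test. Suppose that $\varphi+\delta$ has no larger size and no smaller power at any $\theta>0$. By continuity, $\mathrm E_0\delta=0$. Up to an additive constant,
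$$U=\int_0^1(r_\theta-1)\,z^{-1-\nu}(1-z^2)^{-1/2}\,dz,$$
and $\mathrm E_0|r_\theta-1|\le C\min(\theta,1)$. Fubini's theorem gives $\mathrm E_0(\delta U)\ge0$. But $\delta U\le0$ and $U\ne0$ almost everywhere, so $\delta=0$ almost everywhere. ∎

### Proof of Theorem 6

We construct a triple as in Proposition 2.

**A polynomial.** Let $Z$ be standard normal, with $\alpha$-quantile $z_\alpha$. Use the subscripts $\pm$ for conditioning on $\pm(Z-z_\alpha)>0$. Take a square-integrable function of $Z$ that vanishes on $\{Z>z_\alpha\}$, and is nonconstant with mean zero on $\{Z<z_\alpha\}$. Approximate it in $L^2$ by a polynomial, and correct by a small multiple of $Z$. This gives a polynomial $P$, of some degree $m$, with
$$\mathrm E_+P=\mathrm E_-P,\qquad \operatorname{Var}_+P<\operatorname{Var}_-P. \tag{6}$$

Since $q=\infty$, the derivatives $\psi',\dots,\psi^{(m)}$ are linearly independent. Choose $u\in\mathbb R^m$ such that the matrix $(\psi^{(i)}(u_j))_{i,j\le m}$ is invertible. Let $\mathcal S$ be the span of the constants and the functions $\theta\mapsto\psi(u_j-\theta)$. Then $\mathcal S$ contains functions
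$$\delta_i(\theta)=\theta^i+O(\theta^{m+1}),\qquad i=1,\dots,m.$$

**A sample.** By the proof of Theorem 5, there is a sample $y$ of size $8$ whose log-likelihood $L$ has a unique maximum at $0$, with $J=-L''(0)>0$. Let $w$ consist of $N$ copies of $y$ and fewer than $8$ zeros, so that $(u,u,w)$ has size $n$.

Normalize the likelihood of $(u,u,w)$ to a probability density in $\theta$, and let $t_n$ be its $\alpha$-quantile. From now on, the subscripts $\pm$ refer to this density conditioned on $\pm(\theta-t_n)>0$.

By (5), we have $|\delta_i(\theta)|\le C\bar\rho(-\theta)$. Outside any neighbourhood of $0$, we also have $L(\theta)-L(0)\le-\varepsilon_0\bar\rho(-\theta)$ for some $\varepsilon_0>0$. The other factors of the likelihood are bounded, and $e^{-\bar\rho}$ is integrable.

Laplace's method therefore applies. It shows that $\sqrt{NJ}\,t_n\to z_\alpha$, and that the conditional means and covariances of the variables $(NJ)^{i/2}\delta_i(\theta)$ converge to those of the $Z^i$. Hence, for large $n$, we have $\mathrm E_+\delta_1\ne\mathrm E_-\delta_1$. Form the combination that corresponds to $P$, and correct it by a vanishing multiple of $\sqrt{NJ}\,\delta_1$. This gives $\delta\in\mathcal S$ that satisfies (6). Fix such an $n$.

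**The triple.** Replacing one copy of $u$ by $v$ multiplies the likelihood by $e^{\Delta_v}$, where
$$\Delta_v(\theta)=\sum_j\{\rho(u_j-\theta)-\rho(v_j-\theta)\}.$$
This changes the log odds of $\{\theta>t_n\}$ by
$$F(\Delta_v)=\log\mathrm E_+e^{\Delta_v}-\log\mathrm E_-e^{\Delta_v}.$$
Replacing both copies changes them by $F(2\Delta_v)$.

For $v$ near $u$, (5) gives $|\Delta_v|\le C|v-u|\bar\rho(-\theta)$ and $|\nabla_v\Delta_v|\le C\bar\rho(-\theta)$. These bounds justify differentiation and expansion under the integrals.

The map $v\mapsto F(2\Delta_v)$ is continuously differentiable and vanishes at $u$. Its gradient at $u$ is nonzero, because $\mathrm E_+\delta_1\ne\mathrm E_-\delta_1$. Its derivative vanishes in the direction that corresponds to $\delta$. The implicit function theorem gives a curve $v(\varepsilon)$ with $v(0)=u$ and $F(2\Delta_{v(\varepsilon)})=0$, along which $\Delta_{v(\varepsilon)}/\varepsilon$ tends to $\delta$ plus a constant. Then
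$$-2F(\Delta_v)=F(2\Delta_v)-2F(\Delta_v)=\varepsilon^2(\operatorname{Var}_+\delta-\operatorname{Var}_-\delta)+o(\varepsilon^2)<0$$
for small $\varepsilon\ne0$.

Thus the normalized likelihood of $\{\theta<t_n\}$ equals $\alpha$ for $(u,u,w)$ and $(v,v,w)$, and is less than $\alpha$ for $(u,v,w)$. Subtract from every observation a number slightly larger than $t_n$. We obtain a triple with $Q>\alpha$ at its first two samples and $Q<\alpha$ at the third. Since $Q$ is continuous, Proposition 2 applies. ∎

### Proof of Proposition 7

Subtracting a constant from $h$, we may assume that $c=0$, $h(x_*)=0$ and $\nabla h(x_*)\ne0$. Apply Proposition 1 to a small compact neighbourhood of $x^\circ=(x_*,\dots,x_*)$. Near $x^\circ$, the function $U$ vanishes wherever $h[\cdot]=0$.

Take $x,x'$ near $x_*$ with $h(x)+h(x')=0$. Consider the triple with $u=(x,x')$, $v=(x_*,x_*)$, and all coordinates of $w$ equal to $x_*$. The function $U$ vanishes on it. By Proposition 1(i) and (2),
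$$g(x)+g(x')=2g(x_*)\qquad\text{for all }g\in\mathcal G\cup\{k\}.$$
Hence, near $x_*$, each such $g$ has the form $g(x_*)+\hat g(h)$, where $\hat g$ is continuous and odd.

Now take a sample $y$ near $x^\circ$ with $h(y_1)+h(y_2)+h(y_3)=0$ and all other coordinates equal to $x_*$. Take a sample $y'$ with the opposite values of $h$. By oddness, $y,y',x^\circ$ satisfy the hypothesis of Proposition 1(i), and $U$ vanishes at all three. So $g[y]=g[x^\circ]$ for all $g\in\mathcal G$, and then for $g=k$ as well.

Each $\hat g$ is therefore locally additive, hence linear. By analyticity, each $g$ is an affine function of $h$ on all of $\mathbb X$. If $\pi\ne0$, the set $\mathcal G$ contains a nonconstant function of the required kind. If $\pi=0$, then $k=b^\top s$, and $b\ne0$ because $(a,b)\neq0$ and $U(x^\circ)=0$. This proves the first assertion.

In the location model with $h(x)=x$, the conclusion says that either $\psi$ is affine, or $\rho(x)-\rho(x-\theta)$ is affine for some $\theta\in(0,M]$. In both cases $\rho$ is a quadratic polynomial plus a function with a period $\theta\in(0,M]$. Integrability makes the quadratic coefficient positive.

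Conversely, for such an $f$, the test that rejects for $\bar X_n>C$ is the essentially unique Neyman–Pearson test against that $\theta$. It is therefore admissible. Finally, a continuous function with arbitrarily small periods is constant, which gives the last assertion. ∎
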